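# Statistical Limits of Trajectory-Based Guarantees for Deep Regression via Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how small the accumulated gradient of stochastic gradient Langevin dynamics (SGLD) can be along a run that learns. PAC–Bayesian risk bounds for SGLD contain a term $J/n$, where the trajectory cost $J$ is the noise-normalized sum of squared mini-batch gradients. Optimal rates have been derived by assuming that $J$ is small. For $\beta$-Hölder regression in $d$ dimensions with batch size $b\le n/2$, we determine the minimax risk under a budget on $J$, up to logarithmic factors. The lower bound covers every architecture, loss, clipping rule, noise schedule and number of passes. Under the step condition used in privacy accounting, the best value of risk plus $J/n$ is $(nb)^{-\beta/(2\beta+d)}$, the optimal rate for only $\sqrt{nb}$ observations. Without that condition, the rate has a phase transition at $b=n^{d/(4\beta+d)}$. For a generic target, the small-cost assumption is incompatible with the optimal rate unless $b$ is within a polylogarithmic factor of $n$. The loss comes from conditioning on the mini-batches, and averaging them out removes it.

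## 1 Introduction

Classical risk bounds charge an estimator for the size of its function class. Bounds for noisy training charge it for the path it has travelled. For SGLD (Welling and Teh 2011), the charge is a sum $J$ of squared mini-batch gradients, each measured against the injected noise. This is attractive for deep networks, since $J$ can be monitored during training and needs no convexity. But the gradients are also the only way the data reach the weights. How large must $J$ be if the run is to attain a given risk?

Existing analyses treat $J$ as an input. Mou et al. (2018) and Li et al. (2020) bounded the generalization gap by accumulated gradient norms. Negrea et al. (2019) and Wang et al. (2023) replaced the norms by variance-type quantities. Ge, Huang and Wu (2026) combined a trajectory bound with a Bernstein condition and ReLU approximation. They obtained the optimal Hölder rate, conditionally on a small optimization error and a small accumulated gradient, and left open whether the two conditions can hold together. Haghifam et al. (2023) and Livni (2023) found limits of information-theoretic bounds in stochastic convex optimization, where the information in the output is itself too large. That obstruction is absent in Hölder regression, where an optimal estimator can carry little information. The obstruction found here lies in the gradient formula.

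The closest lower bounds come from constrained estimation. Cai et al. (2023) used the score attack to obtain the cost of differential privacy in nonparametric regression. Lee et al. (2021) studied parametric estimation over a Gaussian channel with a power constraint. Zhu and Lafferty (2018), Szabó and van Zanten (2020), and Yuan et al. (2025) studied nonparametric estimation with a bit budget. The four exponents in our Theorem 1 also occur in the last paper, with bits in place of cost and samples per terminal in place of $b$. There, each record belongs to one terminal that speaks once. SGLD revisits the same records adaptively and without limit, and a budget on $J$ implies neither a bit budget nor differential privacy. We therefore need a different proof. Our contributions are the following.

- First, we determine the minimax risk under a trajectory budget up to logarithmic factors. The batch-dependent term is forced by the gradient variance alone.
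- Second, we find the best rate that a bound containing $J/n$ can give. With bounded steps and $b\le n/\log^2n$, the result is sharp up to constants.
- Third, we show that the gradient condition of Ge et al. (2026) excludes the optimal rate for a generic fixed target, unless the batch is nearly the whole sample.
- Last, we show that the divergence of the weight path alone, with the batches hidden, supports the optimal rate up to a logarithm at every batch size.

Section 2 describes the model and the cost. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Supplementary Material at the end of the article.

## 2 Deep Nonparametric Regression with a Trajectory Budget

### 2.1 The Regression Problem

The sample $\mathcal D_n$ consists of $n$ independent pairs $Z_i=(X_i,Y_i)$ with
$$X_i\sim\mathrm{Unif}[0,1]^d,\qquad Y_i\mid X_i\sim\mathcal N(f^*(X_i),1).$$
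The target lies in the Hölder ball $\mathcal H=\mathcal H^\beta([0,1]^d,B)$. Thus its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, and those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$. The minimax value of $\mathbb E\|\hat f-f^*\|_2^2$ has order
$$r_n=n^{-2\beta/(2\beta+d)}$$
(Stone 1982). We also use the smaller loss $\Delta(\hat f,f)=\int\min\{1,(\hat f-f)^2\}$. In this model, the excess risks for the squared, Huber and quantile losses are all at least a constant multiple of $\Delta$. For the quantile loss, the target is first shifted by a known constant.

### 2.2 Noisy Mini-Batch Procedures

A *procedure* draws $w_0\in\mathbb R^p$ independently of the data and iterates, for $0\le k<K$,
$$w_{k+1}=w_k-\eta_k g_k^{\mathcal B}+\sqrt{2\eta_k/\gamma_k}\,\xi_{k+1},\qquad g_k^{\mathcal B}=\frac1b\sum_{i\in\mathcal B_k}g_{k,i}.\tag{1}$$
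The $\xi_k$ are standard Gaussian vectors and the $\mathcal B_k$ are uniform $b$-subsets of $[n]$, all independent. Here $g_{k,i}=g_k(w_0,\dots,w_k;Z_i)$ for arbitrary measurable maps $g_k$. The estimator $\hat f$ is any measurable function of $(w_0,\dots,w_K)$. The design choices, including $p$, $K$, $\eta_k>0$ and $\gamma_k>0$, may depend on $(n,b,\beta,d,B)$ but not on the data or $f^*$.

With constant $\gamma_k$ and $g_{k,i}$ a raw or clipped loss gradient, (1) is SGLD on an arbitrary network. With constant $\gamma_k\eta_k$, it has the usual DP-SGD noise scaling (Abadi et al. 2016). Both terminal and checkpoint-averaged predictors are covered.

### 2.3 The Trajectory Cost

Let $\bar g_k=n^{-1}\sum_ig_{k,i}$. Define the trajectory cost and the accumulated variance by
$$J=\frac14\sum_k\gamma_k\eta_k\,\mathbb E\big[\|g_k^{\mathcal B}\|^2\mid\mathcal D_n\big],\qquad V=\sum_k\gamma_k\eta_k\,\mathbb E\Big[\frac1n\sum_i\|g_{k,i}-\bar g_k\|^2\,\Big|\,\mathcal D_n\Big].$$
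The variance formula for sampling without replacement gives
$$J=\frac14\sum_k\gamma_k\eta_k\,\mathbb E\big[\|\bar g_k\|^2\mid\mathcal D_n\big]+\frac{n-b}{4b(n-1)}\,V.\tag{2}$$
In particular, $V\le8bJ$ when $b\le n/2$.

Let $\mathbb Q$ be the law of the weight path given $\mathcal D_n$, and let $\mathbb P_{\rm ref}$ be its law when all $g_k$ vanish. Conditioning on the batches and applying the chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P_{\rm ref})\le J$. The oracle inequality of Ge et al. (2026) then bounds the excess risk by a multiple of
$$\text{approximation error}+\text{optimization error}+\{J+\log(1/\delta)\}/n.\tag{3}$$
Their Theorem 1 uses $J\le\gamma pG_K/4$, where $G_K=\sum_k\eta_k\mathbb E[\|g_k^{\mathcal B}\|_\infty^2\mid\mathcal D_n]$. It takes $p$ of order $nr_n$ up to logarithms and assumes that $\gamma G_K$ is polylogarithmic.

## 3 Theoretical Results

We write $\lesssim$ and $\asymp$ for relations up to constants that depend only on $\beta,d,B$ and the constant $L$ below. The letters $c,C$ denote such constants, and $n$ is assumed to exceed one of them. The notation $\widetilde{\mathcal O}_{\mathbb P}$ means boundedness in probability up to a power of $\log n$.

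### 3.1 The Risk–Cost Trade-off

We give results both with and without the following condition.

**Assumption 1 (Bounded steps).** For a fixed $L\ge1$, the bound $\sqrt{2\gamma_k\eta_k}\,\|g_k(\cdot\,;\cdot)\|/b\le L$ holds for every $k$.

For gradients clipped at $\tau$, this holds when the one-step privacy parameter $\tau\sqrt{2\gamma_k\eta_k}/b$ is bounded. That is part of Assumption 3 of Ge et al. (2026). Put $\kappa=1/n$ under Assumption 1, and $\kappa=1/b$ otherwise.

Fix a nonzero smooth function $u$ with values in $[0,1]$ and support in $[1/4,3/4]^d$. Split $[0,1]^d$ into $N$ equal cubes, and let $u_j$ be the copy of $u$ on cube $j$, with the same height. For a bounded function $f_0$, set
$$f_\omega=f_0+\epsilon\sum_{j=1}^N\omega_ju_j,\qquad\omega\in\{-1,1\}^N.$$

**Lemma 1 (Local lower bound).** *Let $1\le b\le n$ and $v>0$. There is $c>0$ such that, if*
$$\epsilon^2\Big\{\Big(1+\frac{\kappa v}{N}\Big)\log n+\frac{v}{N^2}\Big\}\le c,\tag{4}$$
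*then for every procedure there is an $\omega$ with*
$$\mathbb P_{f_\omega}(V>v)>\tfrac1{50}\qquad\text{or}\qquad\mathbb P_{f_\omega}\{\Delta(\hat f,f_\omega)\ge c\epsilon^2\}\ge\tfrac17.$$

The two terms containing $v$ describe two ways to learn. A record whose gradient stands out from the noise may be disclosed completely, but only about $v/b$ records can be treated this way. The other records are hidden by subsampling. For them, a small $V$ forces privacy on average, in the spirit of Wang et al. (2016), and this limits accuracy. The proof controls both effects along one adaptive run.

Let $R(t)$ be the infimum of $\sup_{f^*\in\mathcal H}\mathbb E\|\hat f-f^*\|_2^2$ over procedures with $\sup_{f^*\in\mathcal H}\mathbb EJ\le t$. Let $R_L(t)$ be the same infimum under Assumption 1.

**Theorem 1 (Minimax risk under a trajectory budget).** *Let $b\le n/2$ and $t\ge(\log n)^{1+d/\beta}$. Then*
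$$R_L(t)\gtrsim r_n+t^{-2\beta/d}+(bt)^{-\beta/(\beta+d)},$$
$$R(t)\gtrsim r_n+t^{-2\beta/d}+\min\big\{(bt)^{-\beta/(\beta+d)},\ (t\log n)^{-2\beta/(2\beta+d)}\big\}.$$
*The reverse inequalities hold after replacing $t^{-2\beta/d}$ by $(t/\log n)^{-2\beta/d}$ and $t\log n$ by $t/\log n$.*

The term $t^{-2\beta/d}$ is the familiar rate–distortion bound. On its own it would allow the optimal rate at $t\asymp nr_n$, which is the budget that (3) needs. The last term is the additional price of mini-batches.

The upper bounds are attained by training the output layer of explicit ReLU networks with the squared loss.

**Theorem 2 (Attaining procedures).** *Let $1\le m\le n$ be an integer and put $p_m=m^{d/(2\beta+d)}$. There are procedures of each of the following kinds with risk $\lesssim m^{-2\beta/(2\beta+d)}$. All bounds are uniform over $\mathcal H$.*

*(i) The truncated terminal predictor of clipped DP-SGD, with $\mathbb EV\lesssim mp_m$ and $\mathbb EJ\lesssim p_m\log n+mp_m/b$.*

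*(ii) The truncated terminal predictor of clipped SGLD with constant $\gamma$, with $\mathbb EJ\lesssim(m+mp_m/b)\log n$.*

*(iii) If $m\le n/2$ is a multiple of $b$, an estimator computed from the path of unclipped SGLD with constant $\gamma$, with $\mathbb EJ\lesssim m\log n$.*

*Procedures (i) and (ii) satisfy Assumption 1. Their path laws on adjacent datasets are at total variation distance $o(1)$, uniformly over the datasets.*

### 3.2 Consequences for Excess Risk Bounds

Suppose a valid risk bound is a sum of nonnegative terms, one of which is $J/n$. Then it is at least half of the risk plus $J/n$ combined. We therefore define
$$\mathcal C(n,b)=\inf\ \sup_{f^*\in\mathcal H}\mathbb E\big\{\|\hat f-f^*\|_2^2+J/n\big\},$$
where the infimum runs over all procedures. Let $\mathcal C_L(n,b)$ be the same infimum under Assumption 1.

**Corollary 1 (Best rate of a trajectory bound).** *For $b\le n/\log^2n$,*
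$$\mathcal C_L(n,b)\asymp(nb)^{-\beta/(2\beta+d)},$$
*and for larger $b$ this holds up to a factor $\log n$. For all $1\le b\le n$, up to logarithmic factors,*
$$\mathcal C(n,b)\asymp\begin{cases}n^{-2\beta/(4\beta+d)},&b\le n^{d/(4\beta+d)},\\ (nb)^{-\beta/(2\beta+d)},&b\ge n^{d/(4\beta+d)}.\end{cases}$$

With bounded steps, the effective sample size is thus $\sqrt{nb}$. It is $n^{1/2}$ for a fixed batch size and $n^{3/4}$ for $b\asymp\sqrt n$, the two scalings in the simulations of Ge et al. (2026). No choice of depth, width or temperature improves it.

Their Theorem 1 concerns a fixed target and bounds in probability, so a worst-case expectation does not settle whether its conditions can hold. The next result addresses that setting.

**Theorem 3 (Incompatibility for a generic target).** *Suppose that $\liminf_n b_n(\log n)^a/n=0$ for every $a>0$. For any sequence of procedures with batch sizes $b_n$, the set of $f^*\in\mathcal H$ for which*
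$$J=\widetilde{\mathcal O}_{\mathbb P}(nr_n)\qquad\text{and}\qquad\Delta(\hat f,f^*)=\widetilde{\mathcal O}_{\mathbb P}(r_n)$$
*is meagre in the compact metric space $(\mathcal H,\|\cdot\|_\infty)$.*

The conditions of Ge et al. (2026) on $p$ and $\gamma G_K$ imply the first relation, and their conclusion implies the second. We do not dispute their theorem as an implication. At these batch sizes, however, its hypotheses can all hold only on a meagre set of targets. The same applies to their joint statistical and privacy guarantee.

**Remark 1 (Stability bounds).** The gradient term of Li et al. (2020) is at least of order $(\mathbb EV)^{1/2}/n$. Under Assumption 1, the best value of worst-case risk plus worst-case $(\mathbb EV)^{1/2}/n$ has order $n^{-2\beta/(3\beta+d)}$. This holds for every $b$, including $b=n$. The lower bound is (10) below with $v=n^{2(\beta+d)/(3\beta+d)}$. The upper bound is Theorem 2(i) with $m\asymp n^{(2\beta+d)/(3\beta+d)}$.

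### 3.3 Hiding the Mini-Batches

The preceding limits concern $J$, which is only an upper bound for the divergence. Batch noise enters the divergence itself at second order, a fact used for sampling by Das et al. (2023).

**Proposition 1.** *If $\|g_{k,i}\|\le\tau$ and $\gamma_k\eta_k\tau^2\le2$ for all $k,i$, then*
$$\mathrm{KL}(\mathbb Q\|\mathbb P_{\rm ref})\le\sum_k\Big\{\frac{\gamma_k\eta_k}2\,\mathbb E\big[\|\bar g_k\|^2\mid\mathcal D_n\big]+\frac{(\gamma_k\eta_k\tau^2)^2}4\Big\}.$$
*For every $b$, the procedure of Theorem 2(i) with $m=n$ satisfies*
$$\sup_{f^*\in\mathcal H}\mathbb E\big\{\|\hat f-f^*\|_2^2+\mathrm{KL}(\mathbb Q\|\mathbb P_{\rm ref})/n\big\}\lesssim r_n\log n.$$

The polynomial loss in Corollary 1 therefore comes entirely from the step that conditions on $\mathcal B_k$.

## 4 Conclusion

We have determined how much accumulated gradient a noisy mini-batch run needs to reach a given risk. With bounded steps, a guarantee based on that quantity behaves as if the sample size were $\sqrt{nb}$. A fast-rate analysis of mini-batch SGLD should instead average out the batches or bound the terminal law directly.

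The lower bounds hold for all networks. The matching procedures train only an output layer and are not meant to be practical. Some logarithmic gaps remain. For $b$ polynomially larger than $n^{d/(4\beta+d)}$, we attain Corollary 1 only with the DP-SGD noise scaling. We have not determined whether network gradients at a constant temperature can attain it there, nor whether the conditions of Ge et al. (2026) can hold with nearly full batches.

## Supplementary Material

### A Proofs of the Lower Bounds

#### A.1 A subsampling inequality

Put $q=b/n$ and $s=\lfloor n/b\rfloor\ge1/(2q)$. We generate each batch in two stages. First choose $b$ disjoint *blocks* of size $s$ in $[n]$ uniformly at random. Then draw one index from each block, uniformly and independently. By symmetry, the result is a uniform $b$-subset.

The next lemma is a form of privacy amplification by subsampling (Abadi et al. 2016).

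**Lemma 2.** *Let $a_1,\dots,a_l,a_1'$ have norm at most $L$. Let $P$ be the uniform mixture of the laws $\mathcal N(a_i,I)$, and obtain $P'$ by replacing $a_1$ with $a_1'$. Then $\mathrm{KL}(P\|P')\le(1+4L^2)e^{4L^2}\|a_1-a_1'\|^2/l^2$.*

*Proof.* Let $\varphi_a$ be the density of $\mathcal N(a,I)$. Since $\mathrm{KL}\le\chi^2$ and $x\mapsto1/x$ is convex,
$$\mathrm{KL}(P\|P')\le l^{-2}\max_{\|z\|\le L}\int(\varphi_{a_1}-\varphi_{a_1'})^2/\varphi_z.$$
With $y=a_1-a_1'$, Gaussian integration gives
$$\int(y^\top\nabla_a\varphi_a)^2/\varphi_z=e^{\|a-z\|^2}\big[\|y\|^2+\{y^\top(a-z)\}^2\big].$$
Integrate along the segment from $a_1'$ to $a_1$ and apply Cauchy–Schwarz. ∎

#### A.2 Proof of Lemma 1

The proof uses Assouad's hypercube and a score identity like that of Cai et al. (2023), applied to an enlarged transcript.

Put $\delta=1/50$, and suppose that $\mathbb P_{f_\omega}(V>v)\le\delta$ for every $\omega$. Let $\omega$ be uniform, and write $\mathbb P$ for the resulting joint law. The event $G=\{V\le v\}$ depends only on the data, and $\mathbb P(G^c)\le\delta$.

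**Step 1: Reduction to signs.** Let $I_j=\{i:u_j(X_i)>0\}$ for $1\le j\le N$, and let $I_0$ contain the other indices. Let $U$ consist of all pairs $(X_i,|Y_i-f_0(X_i)|)$, together with the responses $Y_i$ for $i\in I_0$. By symmetry of the noise, $U$ is independent of $\omega$. Given $(U,\omega)$, the signs $S_i=\operatorname{sign}\{Y_i-f_0(X_i)\}$, $i\notin I_0$, are independent, and
$$\mathbb E(S_i\mid U,\omega)=\omega_j\rho_i,\qquad\rho_i=\tanh\{\epsilon u_j(X_i)|Y_i-f_0(X_i)|\},\qquad i\in I_j.$$

Call $U$ *regular* if $|I_0|\ge n/4$ and $\max_i\rho_i\le\bar\rho:=C\epsilon\sqrt{\log n}$. Binomial and Gaussian tail bounds show that $U$ is regular with probability at least $1-\delta$. By (4), we may assume $\bar\rho\le1/4$ and $\epsilon\le1$. Then
$$\mathbb E\sum_{i\in I_j}\rho_i^2\le2\epsilon^2n/N.\tag{5}$$

For regular $U$, let $\tilde g_k$ be the mean of $g_{k,i}$ over $I_0$, and put
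$$a_{k,i}=\sqrt{\gamma_k\eta_k/2}\,(g_{k,i}-\tilde g_k)/b.$$
Given $U$ and $w_0,\dots,w_k$, the vector $\tilde g_k$ is known, and $a_{k,i}=a_{k,i}(S_i)$ is a known function of a single sign. Observing $w_{k+1}$ is then equivalent to observing $\sum_{i\in\mathcal B_k}a_{k,i}-\xi_{k+1}$.

Jensen's inequality gives $n\|\tilde g_k-\bar g_k\|^2\le4\sum_i\|g_{k,i}-\bar g_k\|^2$. Hence
$$q\sum_{k,i}\mathbb E\big[\|a_{k,i}\|^2\mid\mathcal D_n\big]\le\frac{5V}{2b}.\tag{6}$$

**Step 2: An enlarged transcript.** If Assumption 1 is not imposed, set $L=1$. The transcript starts with $(U,w_0)$ and ends there if $U$ is irregular. To *expose* $i$ means to announce $i$ and then disclose $S_i$. Indices in $I_0$ count as exposed from the start. Iteration $k$ has three moves.

(a) While some unexposed $i$ has $|\mathbb E(S_i\mid\text{transcript})|>1/2$, expose the smallest such $i$. Let $\mathcal F_k$ be the information available at the end of this move. Define the $\mathcal F_k$-measurable numbers
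$$A_{k,i}=\|a_{k,i}\|\ \text{ for exposed }i,\qquad A_{k,i}=\max_{\pm}\|a_{k,i}(\pm1)\|\ \text{ otherwise.}$$

(b) Disclose the blocks. A member $i$ of a block is *heavy* if $A_{k,i}>L$, or if more than half of the members $i'$ of its block have $A_{k,i'}>L$. Otherwise it is *light*. Disclose which heavy indices were drawn. Then expose, in increasing order, those of them not yet exposed.

(c) Disclose $w_{k+1}$.

A block with a light member has at least $s/2\ge1/(4q)$ light members. Under Assumption 1, no index is heavy.

The rules are computed under $\mathbb P$ and are kept fixed when we change the law of $S$. They remain well defined, because every sign vector has positive probability given $U$.

For a large constant $C_1$, set
$$\Lambda=\frac{20v}{\delta bN},\qquad\Lambda'=\lceil C_1\kappa v/N\rceil.$$
Let $\Pi_j$ be the transcript stopped at the earlier of two times:

- the end of move (a) of the first iteration $k$ with $q\sum_{l\le k}\sum_{i\in I_j}A_{l,i}^2>\Lambda$;
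- the end of the $\Lambda'$-th exposure of an index in $I_j$.

For $i\in I_j$, let $\Pi_j^i$ be the part of $\Pi_j$ before $S_i$ is disclosed, including the announcement. It equals $\Pi_j$ if $i$ is not exposed in $\Pi_j$.

**Step 3: Little is learned about a sign before its exposure.** Fix a regular $U$. We claim that, under any law with independent signs,
$$\sum_{i\in I_j}\mathbb E\big\{\mathbb E(S_i\mid\Pi_j^i)-\mathbb ES_i\big\}^2\le Cq\Lambda.\tag{7}$$

Let $Q^i_S$ be the law of $\Pi^i_j$ when the signs are fixed at $S$. Let $S^{(i)}$ be $S$ with sign $i$ reversed. All decisions about exposure, heaviness and stopping are functions of the preceding transcript. So, until $S_i$ is disclosed, only move (c) can have different conditional laws under $S$ and $S^{(i)}$.

That move differs only when $i$ is light and the draw from its block is light. This draw is then uniform over at least $1/(4q)$ indices, whose vectors have norm at most $L$ under both sign vectors. The other blocks add an independent term with the same law in both cases. By Lemma 2 and data processing, the move contributes at most $Cq^2A_{k,i}^2$ to the divergence. The chain rule and the first stopping rule give, for every $S$,
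$$\sum_{i\in I_j}\mathrm{KL}(Q_S^i\|Q^i_{S^{(i)}})\le Cq\Lambda.$$
Independence of the signs and convexity of KL give
$$I(S_i;\Pi_j^i)\le I(S_i;\Pi^i_j\mid S_{-i})\le\mathbb E\,\mathrm{KL}(Q_S^i\|Q^i_{S^{(i)}}).$$
By Pinsker's inequality, the $i$th term of (7) is at most $2I(S_i;\Pi_j^i)$. This proves (7).

**Step 4: The stopped transcript says little about $\omega_j$.** Fix a regular $U$ and $\omega_{-j}$. For $\theta\in[-1,1]$, let $\mathbb E_\theta$ refer to independent signs with means $\theta\rho_i$ on $I_j$ and unchanged means elsewhere. If $\psi$ is a function of $\Pi_j$ with $|\psi|\le1$, then
$$\frac d{d\theta}\mathbb E_\theta\psi=\mathbb E_\theta\Big[\psi\sum_{i\in I_j}\alpha_i(S_i-\theta\rho_i)\Big],\qquad\alpha_i=\frac{\rho_i}{1-\theta^2\rho_i^2}\le2\rho_i.$$
Let $\mu_i=\mathbb E_\theta(S_i\mid\Pi_j^i)$, and let $E_i$ be the event that $i$ is exposed in $\Pi_j$. This event is determined by $\Pi_j^i$, and
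$$\mathbb E_\theta(S_i\mid\Pi_j)-\theta\rho_i=\mathbf 1_{E_i}(S_i-\mu_i)+(\mu_i-\theta\rho_i).$$

The variables $\mathbf 1_{E_i}(S_i-\mu_i)$ are orthogonal. Indeed, the event that $i$ is exposed and $i'$ is exposed later is determined by $\Pi_j^{i'}$. On that event, $S_i-\mu_i$ is also determined by $\Pi_j^{i'}$, while $S_{i'}-\mu_{i'}$ has conditional mean zero. Their second moments sum to at most $\sum_i\mathbb P_\theta(E_i)\le\Lambda'$.

For the terms $\mu_i-\theta\rho_i$, use Cauchy–Schwarz and (7). Integrating over $\theta$ gives
$$|\mathbb E(\omega_j\psi\mid U)|\le2\bar\rho\sqrt{\Lambda'}+C\Big(q\Lambda\sum_{i\in I_j}\rho_i^2\Big)^{1/2}.\tag{8}$$

**Step 5: Stopping is rare.** Let $W_k$ be the event that $U$ is regular and $\mathbb P(G^c\mid\mathcal F_l)\le1/8$ for all $l\le k$. Put $W=W_{K-1}$. Doob's inequality gives $\mathbb P(W^c)\le9\delta$.

After move (a), each value of an unexposed sign has conditional probability at least $1/4$. On $W_k$, it therefore occurs together with $G$ with conditional probability at least $1/8$. So, for exposed and unexposed indices alike,
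$$\mathbf 1_{W_k}A_{k,i}^2\le8\,\mathbb E\big[\mathbf 1_G\|a_{k,i}\|^2\mid\mathcal F_k\big].$$
With (6), this gives
$$\mathbb E\sum_k\mathbf 1_{W_k}\,q\sum_iA_{k,i}^2\le20v/b.\tag{9}$$
By Markov's inequality, the probability that $W$ holds and the first rule stops $\Pi_j$ is at most $\delta$ on average over $j$.

We next count exposures. Given $\mathcal F_k$, the expected number of heavy draws is at most
$$\frac2s\,\#\{i:A_{k,i}>L\}\le4q\sum_iA_{k,i}^2.$$
By (9), the expected total number of exposures in moves (b), restricted to $W$, is at most $80v/b$. It is zero under Assumption 1. In both cases it is at most $80\kappa v$.

If $i\in I_j$ is exposed in a move (a) of $\Pi_j$, then $|\mathbb E(S_i\mid\Pi_j^i)|>1/2$. Hence $|\mathbb E(S_i-\omega_j\rho_i\mid\Pi_j^i)|>1/4$. By the inequalities of Markov and Jensen, the probability of this, given $U$, is at most
$$16\,\mathbb E\big[\{\mathbb E(S_i\mid\Pi_j^i,\omega)-\omega_j\rho_i\}^2\mid U\big].$$
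Applying (7) given $\omega$, the expected number of these exposures is at most $Cq\Lambda\lesssim\kappa v/N$.

For $C_1$ large, Markov's inequality now shows that the probability that $W$ holds and the second rule stops $\Pi_j$ is at most $\delta$ on average over $j$. In total, the average probability that $U$ is irregular or $\Pi_j$ is stopped is at most $11\delta$.

**Step 6: Conclusion.** Choose $\hat\omega_j\in\{-1,1\}$ to minimize the integral of $\min\{1,(\hat f-f_0-\epsilon\hat\omega_ju_j)^2\}$ over cube $j$. The integrals for the two choices sum to at least $\epsilon^2\|u\|_2^2/N$. Therefore
$$\Delta(\hat f,f_\omega)\ge\tfrac12\|u\|_2^2\,\epsilon^2F,\qquad F=N^{-1}\#\{j:\hat\omega_j\ne\omega_j\}.$$
Apply (8) to $\psi=\hat\omega_j\mathbf 1\{\Pi_j\text{ is not stopped}\}$. With (5) and Step 5,
$$\frac1N\sum_j\mathbb E\,\omega_j\hat\omega_j\le11\delta+C\epsilon\sqrt{(1+\kappa v/N)\log n}+C\epsilon\sqrt v/N\le\frac12,$$
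provided the constant in (4) is small. Thus $\mathbb EF\ge1/4$, and so $\mathbb P(F\ge1/8)\ge1/7$. Some $\omega$ therefore satisfies the second alternative of the lemma. ∎

#### A.3 Lower bounds in Theorem 1

The term $r_n$ is the unconstrained minimax bound. For the other terms, take $f_0=0$ and $\epsilon=c'N^{-\beta/d}$. For small $c'$, every $f_\omega$ lies in $\mathcal H$.

First let $N$ be the smallest $d$th power of an integer with $N\ge8t$. Since the $\omega_j$ are independent,
$$\sum_jI(\omega_j;w_0,\dots,w_K)\le\mathbb E\,\mathrm{KL}(\mathbb Q\|\mathbb P_{\rm ref})\le t.$$
Pinsker's inequality gives $N^{-1}\sum_j\mathbb E\,\omega_j\hat\omega_j\le\sqrt{2t/N}\le1/2$. As in Step 6, the risk is $\gtrsim t^{-2\beta/d}$.

Next let $b$ be arbitrary, and suppose that $\sup_{\mathcal H}\mathbb EV\le v$ with $v\ge(\log n)^{1+d/\beta}$. Apply Lemma 1 with $50v$ in place of $v$. Markov's inequality excludes its first alternative. Condition (4) holds for small $c'$ if
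$$N\asymp\max\big\{v^{d/(2\beta+2d)},\ (\kappa v\log n)^{d/(2\beta+d)}\big\}.$$
The worst-case risk is therefore
$$\gtrsim\min\big\{v^{-\beta/(\beta+d)},\ (\kappa v\log n)^{-2\beta/(2\beta+d)}\big\}.$$

Under Assumption 1, this improves to
$$\sup_{\mathcal H}\mathbb E\|\hat f-f^*\|_2^2\gtrsim v^{-\beta/(\beta+d)}.\tag{10}$$
To see this, take $N\asymp v^{d/(2\beta+2d)}$. If $N>nr_n$, then (10) follows from the bound $r_n$. Otherwise $\kappa v\log n/N\lesssim v/N^2$, so (4) holds. Setting $v=8bt$ and using (2) completes the proof. ∎

#### A.4 Proof of Theorem 3

For a positive integer $a$, let $\mathcal H_a$ be the set of $f\in\mathcal H$ such that, for all $n\ge a$,
$$\mathbb P_f(J>nr_n\log^an)\le\tfrac1{50}\quad\text{and}\quad\mathbb P_f\{\Delta(\hat f,f)>r_n\log^an\}\le\tfrac1{50}.$$
The set in the theorem is contained in $\bigcup_a\mathcal H_a$. The law of the sample is continuous in $f$ in total variation, and $\Delta(\hat f,\cdot)$ is continuous. Both probabilities are thus lower semicontinuous in $f$, so $\mathcal H_a$ is closed.

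It remains to show that $\mathcal H_a$ has empty interior. Fix $f\in\mathcal H$ and $\zeta\in(0,1)$, and take
$$f_0=(1-\zeta)f,\quad N\asymp nr_n(\log n)^{-ad/\beta},\quad\epsilon=c'\zeta N^{-\beta/d},\quad v=8b_nnr_n\log^an.$$
Every $f_\omega$ lies in $\mathcal H$ and is within $C\zeta$ of $f$. Moreover $\epsilon^2\asymp\zeta^2r_n\log^{2a}n$. The left side of (4) is at most $r_n+b_n/n$ times a fixed power of $\log n$, so it tends to zero along a subsequence. Along that subsequence, eventually $b_n\le n/2$ and $V\le8b_nJ$. Lemma 1 then gives some $f_\omega\notin\mathcal H_a$. Since $\zeta$ is arbitrary, the proof is complete. ∎

### B Proofs of the Upper Bounds

#### B.1 ReLU features

**Lemma 3.** *Split $[0,1]^d$ into $M^d$ equal cubes. There is a vector $\phi$ of $p=rM^d$ orthonormal ReLU networks, with $r=r(\beta,d)$ of them supported on each cube, such that $\sup_x\|\phi(x)\|^2\lesssim p$. Every $f\in\mathcal H$ is within $L^2$-distance $Cp^{-\beta/d}$ of their span. Each network has size $\lesssim\log(2M)$.*

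*Proof.* Take an orthonormal basis of the polynomials of degree less than $\beta$ on the unit cube. On a bounded set, multiplication can be approximated uniformly within $\zeta$ by a ReLU network of size $O(\log(1/\zeta))$ (Yarotsky 2017). The same therefore holds for each basis polynomial.

Clip each approximation between $\pm C\chi$, where $\chi$ is a piecewise linear cutoff that vanishes outside the cube and equals one at distance at least $\zeta$ from its boundary. The resulting networks are bounded and within $O(\sqrt\zeta)$ of the basis in $L^2$. For small $\zeta$, multiplying by the inverse square root of their Gram matrix preserves both properties.

Take $\zeta=cM^{-2\beta}$, and place an $L^2$-normalized copy of this family on each small cube. On each cube, the Taylor polynomial of $f$ has error $O(M^{-\beta})$ and bounded coefficients in the rescaled coordinates. This gives the approximation bound. ∎

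Below, $M=\lceil m^{1/(2\beta+d)}\rceil$, so that $p\asymp p_m$. All estimators are truncated to $[-B,B]$, which cannot increase the error.

#### B.2 Proof of Theorem 2(i) and (ii)

Train $f_w=w^\top\phi$ with the loss $\frac12(Y-f_w(X))^2$, starting from $w_0\sim\mathcal N(0,I/p)$. Clip each per-sample gradient at $\tau=\sqrt p\log^2n$, and set $\gamma_k\eta_k=\lambda:=n^{-4}$. Use the schedules
$$\text{(i)}\ \ \eta_k=\frac4{k+k_0},\ \ k_0=\frac p\lambda,\ \ K=\frac m\lambda;\qquad\text{(ii)}\ \ \eta_k=\frac\lambda m,\ \ K=\Big\lceil\frac{2m\log n}\lambda\Big\rceil.$$
In both cases, Assumption 1 holds and
$$p\eta_k\lesssim\lambda,\qquad\sum_k\eta_k\lesssim\log n,\qquad\sum_k\eta_k^2/\lambda\lesssim(\log n)/p.$$

**Privacy.** Condition on the blocks and apply Lemma 2 at each iteration. For adjacent datasets, the divergence between the path laws is $\lesssim K\lambda\tau^2/n^2=o(1)$. Pinsker's inequality gives the claim.

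**A good event.** Let $H=n^{-1}\sum_i\phi(X_i)\phi(X_i)^\top$. Let $\mathcal A$ be the event that

- the eigenvalues of $H$ lie in $[1/2,3/2]$;
- every cube contains at most $2n/M^d$ design points;
- $n^{-1}\sum_iY_i^2\le C$ and $\max_i|Y_i|\le C\sqrt{\log n}$.

By the matrix Chernoff bound (Tropp 2012) and its scalar case, the first two conditions fail with probability at most $Cpe^{-cn/p}$. With Gaussian tail bounds, $\mathbb P(\mathcal A^c)\le n^{-10}$.

**Clipping is inactive.** Fix data in $\mathcal A$ and consider the unclipped recursion. The coordinates attached to one cube are updated by a linear contraction, a response term and Gaussian noise. Let $F_l$ be the fraction of batch $l$ that falls in this cube. Given the batches, these coordinates are Gaussian at every iteration. Their covariance is at most $C(\log n)I/p$, and their mean has norm at most $C\sqrt{p\log n}\sum_l\eta_lF_l$.

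The variables $p\eta_lF_l$ are independent, lie in $[0,1]$, and have total mean $\lesssim\log n$. Apply Chernoff's bound, Gaussian tail bounds, and a union bound over cubes and iterations. With probability at least $1-n^{-10}$,
$$\max_k\|f_{w_k}\|_\infty\lesssim\log^{3/2}n.$$
On this event every per-sample gradient has norm below $\tau$, so the clipped and unclipped runs coincide. In the clipped run, the sums defining $J$ and $V$ are always at most $K\lambda\tau^2\le n^3$, and the error is at most $4B^2$. The exceptional events thus contribute $O(n^{-7})$ to each expectation. It suffices to analyze the unclipped run on $\mathcal A$.

**The recursion.** Let $\hat w$ be the least-squares solution, $e_k=w_k-\hat w$, and $x_k=\mathbb E[\|e_k\|^2\mid\mathcal D_n]$. Then $x_0\lesssim1$, $\bar g_k=He_k$, and
$$\frac1n\sum_i\|g_{k,i}\|^2\lesssim\frac pn\sum_i\{f_{w_k}(X_i)-Y_i\}^2\lesssim p(1+\|e_k\|^2).$$
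Consequently,
$$x_{k+1}\le(1-\eta_k)x_k+Cp\eta_k^2(1+x_k)+2p\eta_k^2/\lambda\le(1-\eta_k/2)x_k+Cp\eta_k^2/\lambda.$$
Induction gives $x_k\lesssim k_0/(k+k_0)$ in case (i), and $x_k\lesssim e^{-k\lambda/(2m)}+p/m$ in case (ii). In both cases $x_K\lesssim p/m$ and $V\lesssim K\lambda p$. Also, $\lambda\sum_kx_k\lesssim p\log n$ in case (i), and $\lambda\sum_kx_k\lesssim m+p\log n$ in case (ii). The cost bounds now follow from (2).

Finally, let $w^\circ=\int f^*\phi$. Then
$$\hat w-w^\circ=H^{-1}\frac1n\sum_i\phi(X_i)\{Y_i-f_{w^\circ}(X_i)\}.$$
The summands are independent and centered, with second moment $\lesssim p$. Hence $\mathbb E\,\mathbf 1_{\mathcal A}\|\hat w-w^\circ\|^2\lesssim p/n$. The risk is therefore $\lesssim p/m+p/n+p^{-2\beta/d}\asymp m^{-2\beta/(2\beta+d)}$. ∎

#### B.3 Proof of Theorem 2(iii)

This construction reads records from the increments, as gradient-leakage attacks do (Zhu et al. 2019).

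Partition $[0,1]^d$ into polynomially many equal cubic cells. Use at least $n^5$ cells, and enough that every $f\in\mathcal H$ is uniformly within $C/n$ of its cell average $\bar f$. Let $\chi_l$ be a ReLU network with values in $[0,1]$, supported on cell $l$, and equal to one on all but a fraction $n^{-4}$ of it. Train
$$f_w=h+\sum_lw_l\chi_l$$
from $w_0\sim\mathcal N(0,I)$, with $\eta=n^{-2}$, $\gamma=2b^2/\eta$ and $K=m/b$.

Let $\Xi$ be the maximum of all $|Y_i|$, $|w_{0,l}|$ and $|\xi_{k,l}|$. Choose the offset $h=C\sqrt{\log n}$ so that $\mathbb P(\Xi>h/16)\le1/n$. Each coordinate update is a contraction plus a term of size at most $\eta(h+2\Xi)$. Hence $|w_{k,l}|\le\Xi+(h+2\Xi)/n$, and every residual is $\lesssim h+\Xi$.

**Cost.** Here $J=\frac12\sum_k\mathbb E[\|\sum_{i\in\mathcal B_k}g_{k,i}\|^2\mid\mathcal D_n]$. The gradients are orthogonal unless two design points share a cell, which has probability at most $n^{-3}$. Since $\mathbb E(h+\Xi)^4\lesssim\log^2n$, Cauchy–Schwarz gives
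$$\mathbb EJ\lesssim K(b+b^2n^{-3/2})\log n\lesssim m\log n.$$

**Risk.** With probability $1-O(1/n)$, we have $\Xi\le h/16$, and the design points lie in distinct cells at places where $\chi_l=1$. Put $O_{k,l}=-(b/\eta)(w_{k+1,l}-w_{k,l})$. On this event, $O_{k,l}>h/2$ exactly when cell $l$ contains some $X_i$ with $i\in\mathcal B_k$. At the first such detection for each cell, record the cell and
$$Y_i'=h+w_{k,l}-O_{k,l}=Y_i+\xi_{k+1,l}.$$

Let $m'$ be the number of distinct indices drawn. Given the batches, and outside an event of probability $O(1/n)$, the recorded pairs coincide with $m'$ independent copies of (cell of $X$, $Y+\xi$), where $\xi$ is an independent standard normal variable. Each of the $m$ successive draws is a repeat with conditional probability at most $1/2$. Hence $\mathbb P(m'<m/4)\le e^{-m/8}$.

Let $\bar\phi$ be the cell average of the features of Lemma 3, and estimate $w^\circ$ by the mean of $Y_i'\bar\phi(X_i)$. For the independent copies, this mean has expectation $\int\bar f^*\phi$, which is within $C/n$ of $w^\circ$ by Bessel's inequality. Its total variance is $\lesssim p/m'$. The risk is thus
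$$\lesssim p/m+p^{-2\beta/d}+n^{-1}+e^{-m/8}\lesssim m^{-2\beta/(2\beta+d)}.\qquad∎$$

#### B.4 Upper bounds in Theorem 1 and proof of Corollary 1

For $R_L(t)$, use Theorem 2(i) with $m$ a small constant multiple of
$$\min\big\{n,\ (t/\log n)^{(2\beta+d)/d},\ (bt)^{(2\beta+d)/(2\beta+2d)}\big\}.$$
For $R(t)$, if $t/\log n\ge Cb$, we may also use Theorem 2(iii) with $m\asymp\min\{n,t/\log n\}$. Otherwise $(bt)^{-\beta/(\beta+d)}\lesssim(t/\log n)^{-2\beta/(2\beta+d)}$, and the first procedure suffices. This completes the proof of Theorem 1.

For the lower bounds in Corollary 1, the case $b>n/2$ follows from the bound $r_n$. For $b\le n/2$ and every $t$, we have $\mathcal C\ge\min\{t/n,R(t)\}$ and $\mathcal C_L\ge\min\{t/n,R_L(t)\}$. For $\mathcal C_L$, apply Theorem 1 with $t=n(nb)^{-\beta/(2\beta+d)}$. For $\mathcal C$, apply it with
$$t=n\min\big\{(nb)^{-\beta/(2\beta+d)},\ (n\log n)^{-2\beta/(4\beta+d)}\big\}.$$
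In each case the resulting risk bound is $\gtrsim t/n$.

For the upper bounds, Theorem 2(i) with $m=\lceil\sqrt{nb}\rceil$ gives
$$\mathcal C\le\mathcal C_L\lesssim(nb)^{-\beta/(2\beta+d)}\big(1+\sqrt{b/n}\,\log n\big).$$
If $b\le n^{d/(4\beta+d)}$, then $b\lesssim p_m$, so Theorem 2(ii) attains this rate up to a factor $\log n$ at constant temperature. In the same range, Theorem 2(iii) with $m\asymp n^{(2\beta+d)/(4\beta+d)}$ gives $\mathcal C\lesssim n^{-2\beta/(4\beta+d)}\log n$. ∎

#### B.5 Proof of Proposition 1

Given the data and the past weights, the normalized increment has law $\mathbb E_{\mathcal B}\,\mathcal N(a_{\mathcal B},I)$, where $a_{\mathcal B}=-\sqrt{\gamma_k\eta_k/2}\,g_k^{\mathcal B}$ has norm at most one. Let $\mathcal B'$ be an independent batch. Using $e^x\le1+x+x^2$ for $|x|\le1$, the $\chi^2$-divergence of this law from $\mathcal N(0,I)$ is
$$\mathbb E\,e^{a_{\mathcal B}^\top a_{\mathcal B'}}-1\le\|\mathbb Ea_{\mathcal B}\|^2+(\gamma_k\eta_k\tau^2/2)^2.$$
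The chain rule and $\mathrm{KL}\le\chi^2$ give the first claim.

For procedure (i) with $m=n$, Section B.2 shows that $\lambda\sum_k\mathbb E\|\bar g_k\|^2\lesssim p\log n$. Also $K\lambda^2\tau^4=n^{-3}p^2\log^8n\le1$. Since $p\asymp nr_n$, the second claim follows. ∎
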